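# Lifting First-Order Constraints in Database Aggregation: A Dichotomy for Monotone Arrovian Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** When databases are merged by voting on tuples, a constraint that holds in each of them can fail in the outcome. We ask exactly which first-order constraints a given rule preserves. We consider rules that are unanimous, independent and neutral within each relation, and that have no dictator on any relation. If no agent can veto tuples or impose them, the preserved constraints are, up to equivalence, the conjunctions of universal sentences whose matrix is preserved propositionally. If some agent has one of these powers over a relation of arity at least two, then no recursively enumerable set of preserved sentences expresses all preserved constraints. For monotone rules we also settle the remaining case, where such powers concern unary relations only, and so obtain a dichotomy. For monotone rules that grant no such powers, we further determine which queries can be answered from the individual answers alone.

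## 1 Introduction

Merging information from several sources is a concern of both knowledge representation and social choice. Belardinelli and Grandi [4] connected the two by letting each of $n$ agents submit a relational database, and applying voting rules to the tuples. A central issue in their framework is collective rationality: a rule *lifts* a constraint if the outcome satisfies it whenever all the inputs do.

Their results concern particular constraints and particular rules. They study functional, value and referential constraints, characterise the rules that lift all ground literals, and show that generalised dictatorships lift every sentence. This leaves open the class of all first-order constraints lifted by majority, by union, or by any other quota rule.

**Our Contribution.** We address this problem for *Arrovian* rules, those that are unanimous, independent and neutral within each relation, with no dictator on any relation. Call an agent a *vetoer* for a relation if no tuple is accepted without her support, and a *nominator* if her support is enough. Our main result, Theorem 3, has three parts.

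- Without vetoers and nominators, the lifted sentences are captured exactly by an explicit universal fragment. For example, majority with an odd number $n\ge3$ of agents lifts precisely the conjunctions of universally quantified clauses with at most two relational literals.
- If the rule is monotone and only unary relations have vetoers or nominators, every lifted sentence is equivalent to a Boolean combination of universal sentences. Lifting is decidable for such combinations.
- If a relation of arity at least two has a vetoer or a nominator, the lifted sentences have no effective syntax at all.

Hence a monotone Arrovian rule has an effective syntax for its lifted constraints if and only if no relation of arity at least two has a vetoer or a nominator. The same criterion holds without monotonicity if all relations are treated alike, or if none is unary. We also answer the questions of [4] on query answering for monotone rules without vetoers and nominators.

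**Related Work.** For propositional constraints, lifting was studied by Grandi and Endriss [13]. The role of minimal inconsistent sets is due to Nehring and Puppe [18] and to Dietrich and List [8], and that of parity rules to Dokow and Holzman [9]. The numerical test for clauses in Corollary 8 comes from this literature [8, 13]. Algebraic methods for aggregation are developed in [19, 22]. Endriss and Grandi [10] prove possibility and impossibility theorems for families of graph properties, and Bisht and Kuber [5] consider higher arities. These works do not describe all the first-order sentences that a rule lifts, where quantifiers may alternate and the active domain varies with the agent.

Such a description is a preservation theorem on finite structures, where many classical ones fail [1, 23]. Over arbitrary structures, Galliani and Hella [11] give a normal form for the first-order properties of a relation that are closed under unions. Hoelzel and Wilke [14] do so for existential second-order logic. Our negative result shows that on databases the first-order union-closed properties have no effective normal form.

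**Structure of the Paper.** Sections 2 and 3 introduce databases and aggregators. Section 4 states the main theorem, and Sections 5–7 prove its three parts. Section 8 treats queries, and Section 9 concludes.

## 2 Preliminaries on Databases

Fix the domain $\mathcal U=\mathbb N$ and a finite schema $\mathcal D$ of relation symbols with arities between $1$ and $d$. A *fact* is an expression $P(\vec u)$ with $\vec u$ from $\mathcal U$. An *instance* $D$ is a finite set of facts, and $\mathit{adom}(D)$ is the set of elements occurring in it. We write $D|_A$ for the set of facts of $D$ over $A\subseteq\mathcal U$.

Sentences are first-order with equality, and may use elements of $\mathcal U$ as constants. Two sentences are *equivalent* if they hold in the same instances. We let quantifiers range over $\mathcal U$, whereas in [4] they range over the active domain. Sentences can be translated effectively between the two semantics [15], so the definable constraints are the same. We use standard facts on Ehrenfeucht–Fraïssé games and first-order interpretations [17].

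**Definition 1.** Let $K$ be a class of instances.

- $K$ is *$C$-generic*, for a finite $C\subseteq\mathcal U$, if it is invariant under all permutations of $\mathcal U$ that fix $C$ pointwise.
- $K$ has *width $w$* if it contains every instance that agrees, on each set of at most $w$ facts, with some member of $K$.
- $K$ is *upward closed* if $D\in K$ and $D\subseteq D'$ imply $D'\in K$.

The models of a sentence with constants in $C$ form a $C$-generic class. We apply closure properties to sentences through their classes of models.

## 3 Aggregators and Their Axioms

Let $\mathcal N=\{1,\dots,n\}$ with $n\ge2$. An *aggregator* $F$ maps each profile $\vec D=(D_1,\dots,D_n)$ to an instance. We use three axioms from [4].

- **Unanimity ($U$):** a fact held by every agent is accepted.
- **Independence ($I$):** whether a fact is accepted depends only on the set of agents who hold it.
- **Positive neutrality ($N^+$):** two facts with the same symbol, held by the same agents, are treated alike.

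A Boolean function $f$ is *idempotent* if $f(0,\dots,0)=0$ and $f(1,\dots,1)=1$.

**Lemma 1.** *$F$ satisfies $U$, $I$ and $N^+$ iff there are idempotent functions $f_P:\{0,1\}^n\to\{0,1\}$, for $P\in\mathcal D$, such that a $P$-fact is accepted exactly when $f_P$ takes value $1$ on the agents' votes for it.*

*Proof.* By $I$, each fact has its own function. By $N^+$, this function depends only on the symbol. It maps $(1,\dots,1)$ to $1$ by $U$, and $(0,\dots,0)$ to $0$ because outcomes are finite. The converse is immediate. ∎

**Definition 2.** Such an $F$ is *Arrovian* if no $f_P$ is a projection, and *monotone* if every $f_P$ is monotone. Agent $i$ is a *vetoer* for $P$ if $f_P(\vec x)\le x_i$ for all $\vec x$, and a *nominator* for $P$ if $f_P(\vec x)\ge x_i$ for all $\vec x$. We call $P$ a *parity symbol* if $f_P(\vec x)=\bigoplus_{i\in J_P}x_i$ for a set $J_P$ of odd size at least $3$.

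**Example 1.** The quota rule with quotas $1\le q_P\le n$ accepts a $P$-fact if at least $q_P$ agents hold it. It is monotone and Arrovian. The symbol $P$ has a vetoer iff $q_P=n$ (intersection), and a nominator iff $q_P=1$ (union). Anonymous rules are not the only ones covered: the function $x_1\wedge(x_2\vee x_3)$ makes agent 1 a vetoer without making her a dictator.

A *term* is an operation on instances built from $F$ and variables by composition. It acts on the facts of each symbol through an idempotent Boolean function. A class closed under $F$ is closed under all terms.

A Boolean function of arity $r\ge3$ is a *near-unanimity* function if it returns $b$ whenever at least $r-1$ arguments equal $b$. We use the following consequence of Post's classification of Boolean clones [20]. An idempotent function with no vetoer and no nominator either is the sum modulo 2 of an odd number of variables, or generates a near-unanimity function by composition. If it is monotone, it is clearly a near-unanimity function itself.

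**Lemma 2.** *Let $F$ be Arrovian, and let $\Delta$ be a set of non-parity symbols without vetoers or nominators. Then some term acts as a near-unanimity function on every symbol of $\Delta$.*

*Proof.* Each symbol has such a term by Post's classification. Given terms $s$ and $t$, consider $s(t(\vec x_1),\dots,t(\vec x_a))$ with disjoint tuples of variables, and suppose that all arguments but at most one equal $b$. On a symbol where $t$ is a near-unanimity function, all inner values are $b$. On a symbol where $s$ is one, all inner values but at most one are $b$, by idempotence. In both cases the result is $b$. Iterating this construction covers $\Delta$. ∎

## 4 Collective Rationality

**Definition 3.** $F$ *lifts* a sentence $\varphi$ if the models of $\varphi$ are closed under $F$. An *effective syntax* for $F$ is a recursively enumerable set of sentences lifted by $F$ that contains an equivalent of every sentence lifted by $F$.

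Any characterisation by a recognisable syntactic form gives an effective syntax, even when lifting itself is undecidable.

**Question.** Which aggregators have an effective syntax, and what is it?

**Definition 4.** A *local constraint* is a sentence $\forall x_1\dots x_m(\delta\to\mu)$. Here $\mu$ is a Boolean combination of relational atoms over $\vec x$ and a finite set $C$ of constants, and $\delta$ says that the $x_i$ are pairwise distinct and outside $C$. It is a *local clause* if $\mu$ is a disjunction of literals on distinct atoms. It is *$F$-safe* if the propositional models of $\mu$ are closed under aggregating each $P$-atom by $f_P$.

Safety can be checked by truth tables. Safe constraints are lifted, as one sees by considering each assignment to $\vec x$ separately.

**Theorem 3.** *Let $F$ be Arrovian.*

*(a) Suppose that no symbol has a vetoer or a nominator. Then $F$ lifts a sentence iff it is equivalent to a finite conjunction of $F$-safe local constraints. If $F$ is monotone, local clauses suffice.*

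*(b) Suppose that no symbol of arity at least two has a vetoer or a nominator, or is a parity symbol. Then every sentence lifted by $F$ is equivalent to a Boolean combination of universal sentences, and it is decidable whether $F$ lifts a given such combination.*

*(c) Suppose that some symbol of arity at least two has a vetoer or a nominator. Then $F$ has no effective syntax.*

Parts (a) and (b) both provide an effective syntax, and monotone rules have no parity symbols. This gives the dichotomy.

**Corollary 4.** *Let $F$ be Arrovian. Assume that $F$ is monotone, or that all the $f_P$ coincide, or that $\mathcal D$ has no unary symbol. Then $F$ has an effective syntax iff no symbol of arity at least two has a vetoer or a nominator.*

## 5 Rules without Vetoers or Nominators

We show that the models of a lifted sentence have finite width. The first lemma explains why this is enough.

**Lemma 5.** *Let $F$ be Arrovian, and let $K$ be $C$-generic, closed under $F$ and of width $w$. Then $K$ is defined by a finite conjunction of $F$-safe local constraints. If $F$ is monotone, local clauses suffice.*

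*Proof.* For each set $X$ of at most $w$ facts, take a propositional formula over $X$ whose models are the traces of members of $K$ on $X$. These traces are closed under $F$. Replacing the elements outside $C$ by distinct variables gives a safe local constraint, which holds throughout $K$ by genericity. Up to renaming there are finitely many such constraints. They define $K$ because $K$ has width $w$.

For monotone $F$, use instead the clauses on at most $w$ facts that hold throughout $K$ and have no proper subclause with this property. Every instance outside $K$ falsifies one of them, so it remains to show that they are safe.

Suppose that $n$ valuations satisfy such a clause while their aggregate does not. For each agent $i$, pick a literal that her valuation satisfies. By minimality, some $D_i\in K$ satisfies this literal and no other literal of the clause. In $\vec D$, the supporters of each literal form a subset of its previous supporters. By monotonicity $F(\vec D)$ falsifies the clause, although $F(\vec D)\in K$. ∎

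The next lemma adapts the argument of Baker and Pixley [3]. Genericity is what allows us to pass from finitely many facts to a whole instance.

**Lemma 6.** *Let $K$ be $C$-generic and closed under an $r$-ary term $\nu$ that acts as a near-unanimity function on every symbol. Then $K$ has width $r-1$. Moreover, $D|_A\in K$ for all $D\in K$ and all finite $A\supseteq C$.*

*Proof.* Take $r$ copies of $D$ under permutations that fix $A$ pointwise and send $\mathit{adom}(D)\setminus A$ to pairwise disjoint sets. The copies agree with $D$ on the facts over $A$. Any other fact lies in at most one copy. Hence $\nu$ returns $D|_A$, which is therefore in $K$.

Now suppose that $D$ agrees with a member of $K$ on each set of fewer than $r$ facts. We show by induction that the same holds for each finite set $X$ of facts. If $|X|\ge r$, choose distinct $\alpha_1,\dots,\alpha_r\in X$, and members $D_j\in K$ that agree with $D$ on $X\setminus\{\alpha_j\}$. Then $\nu(D_1,\dots,D_r)$ agrees with $D$ on $X$.

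Finally, let $X$ consist of all facts over $A=\mathit{adom}(D)\cup C$. Restricting the resulting member of $K$ to $A$ gives $D\in K$. ∎

Parity symbols need a different argument. The digraphs in which all out-degrees are even form a generic class that is closed under parity rules but has no finite width. So first-order definability must be used.

For $\Delta\subseteq\mathcal D$, let $K_\Delta$ be the class of $\Delta$-parts of members of $K$. We say that $\Delta$ *splits* $K$ if the $\Delta$-part of any member, together with the remaining facts of any other member, is again in $K$. The splitting sets form a Boolean algebra. We write $\oplus$ for symmetric difference.

**Lemma 7.** *Let $K\neq\emptyset$ be the class of models of a sentence $\varphi$. Suppose that $\Delta$ splits $K$, and that $K_\Delta$ is closed under $(D,D',D'')\mapsto D\oplus D'\oplus D''$. Then $K_\Delta$ has finite width.*

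*Proof.* Let $C$ contain the constants of $\varphi$, and let $k\ge1$ bound its quantifier rank. The class $K_\Delta$ is a coset of the $C$-generic $\mathbb F_2$-vector space $V=\{D\oplus D':D,D'\in K_\Delta\}$. Fix $D_0\in K$. Since $\Delta$ splits $K$, every $\Delta$-instance $E$ satisfies
$$E\in V\iff D_0\oplus E\models\varphi.\tag{1}$$

The *support* of a fact is the set of its elements outside $C$. Let $E_S$ be the set of facts of $E$ with support exactly $S$. We claim that $E\in V$ implies $E_S\in V$ for all $S$. By induction on $|E|$, it suffices to prove this when $S=\{s_1,\dots,s_e\}$ is an inclusion-maximal support in $E$. The case $S=\emptyset$ is trivial, so let $e\ge1$.

Write $E[\vec u]$ for the copy of $E_S$ in which each $s_i$ is replaced by $u_i$. For pairwise disjoint finite sets $X_1,\dots,X_e$ outside $C$, put
$$E[X_1,\dots,X_e]=\bigoplus_{\vec u\in X_1\times\dots\times X_e}E[\vec u].$$
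Choose fresh elements $s_i'$, and let $\tau_i$ be the transposition of $s_i$ and $s_i'$. Apply the commuting linear operators $1+\tau_i$ to $E$, as in the "cog" construction of [6]. A fact whose support misses $s_i$ is annihilated by $1+\tau_i$. By maximality of $S$, the result is $E[\{s_1,s_1'\},\dots,\{s_e,s_e'\}]$, which thus lies in $V$. By genericity and linearity, $E[X_1,\dots,X_e]\in V$ whenever all the $X_i$ have even size.

Take disjoint sets $X_i$ of size $2k$ and further distinct elements $u_i$, all outside $\mathit{adom}(D_0)\cup C$. Let each $Y_i$ be either $X_i$ or $X_i\cup\{u_i\}$. Duplicator wins the $k$-round game on $D_0\oplus E[\vec X]$ and $D_0\oplus E[\vec Y]$. She plays identically on $\mathit{adom}(D_0)\cup C$, matches $X_i$ with $Y_i$, matches the remaining elements with each other, and respects equalities. By (1), all $2^e$ instances $E[\vec Y]$ lie in $V$.

Their sum is $E[u_1,\dots,u_e]$, since every other tuple is counted an even number of times. By genericity $E_S\in V$, proving the claim.

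Now fix $B\in K_\Delta$. Suppose that for every $S$, the $\Delta$-instance $D$ agrees with some $B'\in K_\Delta$ on the facts with support $S$. Then $(D\oplus B)_S=(B'\oplus B)_S\in V$ for every $S$, so $D\oplus B\in V$ and $D\in K_\Delta$. The number of facts with a given support is bounded, so $K_\Delta$ has finite width. ∎

*Proof of Theorem 3(a).* One direction was noted after Definition 4. For the other, let $K$ be the class of models of a lifted sentence. We may assume $K\neq\emptyset$. Let $\Pi$ be the set of parity symbols, and let $\nu$ be given by Lemma 2 for $\mathcal D\setminus\Pi$.

On a parity symbol, every term acts as the sum of an odd number of variables. Given $P\in\Pi$, pick a variable in the sum by which $\nu$ acts on $P$. Substitute $y$ for it, and $x$ for all other variables of $\nu$. The resulting binary term acts as $x$ outside $\Pi$, as $y$ on $P$, and as $x$ or $y$ on each other symbol. So $P$ belongs to a subset of $\Pi$ that splits $K$. Taking the union over $P$, we see that $\Pi$ splits $K$.

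Next consider $F(x,\dots,y,\dots,x)$, with $y$ in position $i$. On $P\in\Pi$ it acts as $y$ if $i\in J_P$, and as $x$ otherwise. Hence $\{P\in\Pi:i\in J_P\}$ splits $K_\Pi$, and therefore splits $K$. It follows that each set $\Pi_J=\{P\in\Pi:J_P=J\}$ splits $K$.

Thus $K$ is the product of $K_{\mathcal D\setminus\Pi}$ and the classes $K_{\Pi_J}$, all of which are generic and closed under $F$. The first has finite width by Lemma 6. The others have finite width by Lemma 7, since identifying variables in $\bigoplus_{i\in J}x_i$ yields $x\oplus y\oplus z$. So $K$ has finite width, and Lemma 5 applies. ∎

For quota rules the syntax is explicit, and definability need not be assumed.

**Corollary 8.** *Let $F$ be a quota rule with $1<q_P<n$ for every $P$. A $C$-generic class is closed under $F$ iff it is defined by a finite conjunction of local clauses, each satisfying*
$$\sum_{\text{negative literals }\neg P(\cdot)}(n-q_P)\;+\sum_{\text{positive literals }P(\cdot)}(q_P-1)\;<\;n.\tag{2}$$

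*Proof.* The rule $F$ is itself a near-unanimity term, so Lemmas 6 and 5 apply. It remains to see that (2) expresses safety. The aggregate falsifies a clause iff each negative $P$-literal is satisfied by at most $n-q_P$ agents, and each positive one by at most $q_P-1$. Sets of these sizes can cover $\mathcal N$ iff (2) fails. ∎

**Example 2.** A functional dependency consists of clauses with two negative $P$-literals, and (2) becomes the threshold $q_P>n/2$ of [4]. For a value constraint $P(\vec x)\to P_v(x_k)$, it becomes $q_{P_v}\le q_P$. The referential constraint $\forall x(P(x)\to\exists y\,Q(x,y))$ is not closed under restriction, so none of these rules lifts it. For majority with odd $n\ge3$, every literal contributes $(n-1)/2$, and (2) allows exactly the clauses with at most two literals.

## 6 Vetoers and Nominators on Unary Relations

Universal sentences no longer suffice in this case, since union lifts $\exists x\,P(x)$. We show that it is enough to add bounded counting on the unary relations.

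*Proof of Theorem 3(b).* Let $\varphi$ be lifted, with constants in $C$ and quantifier rank $k$. Let $\Delta$ be the set of non-unary symbols. Lemma 2 gives a near-unanimity term for $\Delta$, of arity $r$ say (take $r=3$ if $\Delta$ is empty). Put $m=d(r-1)$.

The *colouring* $c$ of an instance is its set of unary facts. The *colour* of an element is the set of unary symbols that it satisfies. Let $\kappa$ be the number of nonempty colours. Each of them determines a finite *colour class*, consisting of the elements outside $C$ with that colour.

The *type* of an $m$-tuple $\vec u$ of distinct elements outside $C$ is the set of true facts over $\vec u$ and $C$, with each $u_i$ replaced by a variable $x_i$. Let $T(c)$ be the set of types realised in models of $\varphi$ with colouring $c$.

*Step 1: an instance with colouring $c$ satisfies $\varphi$ iff all its types are in $T(c)$.*

Only the "if" direction needs proof. Let $K_c$ be the class of $\Delta$-instances $E$ with $c\cup E\models\varphi$. It is $(C\cup\mathit{adom}(c))$-generic, and closed under $F$ by idempotence. By Lemma 6 it has width $r-1$.

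Suppose that all types of $c\cup E$ are in $T(c)$. Any $r-1$ facts lie over $C$ and some $m$-tuple $\vec u$. The type of $\vec u$ is realised by a tuple $\vec v$ in a model with colouring $c$. Types record colours, so some permutation fixes $C$ pointwise, preserves $c$ and maps $\vec v$ to $\vec u$. The permuted model gives a member of $K_c$ that agrees with $E$ on the chosen facts. Hence $E\in K_c$.

*Step 2: there is a number $t$ such that $T(c)=T(c')$ whenever $c$ and $c'$ agree on $C$, and corresponding colour classes either have equal size or both have size at least $t$.*

Consider a set $A$ and at most $\kappa$ linearly ordered sets $Z_j$, all pairwise disjoint. The *pattern* of a fact over $A\cup\bigcup_jZ_j$ records its symbol, its arguments in $A$, the set $Z_j$ containing each other argument, and the order and equalities between arguments in the same $Z_j$.

The product Ramsey theorem [12] gives a nondecreasing function $\rho\ge2^k$ with the following property. If $|A|\le s$ and all $|Z_j|\ge\rho(s)$, then for every instance there are $m$-element subsets $Z_j'\subseteq Z_j$ such that the truth of a fact over $A\cup\bigcup_jZ_j'$ depends only on its pattern. Define
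$$t_0=0,\qquad t_{i+1}=t_i+m+\rho(|C|+m+\kappa t_i),\qquad t=t_{\kappa+1}.$$
For some $i\le\kappa$, no colour class of $c$ has its size in $[t_i,t_{i+1})$. Call a class *small* if its size is below $t_i$, and *large* otherwise. In $c'$, the small classes have the same sizes as in $c$, and the large ones again have size at least $t_{i+1}$.

Let $\vec u$ realise a type $\tau$ in a model $D$ with colouring $c$. Let $A$ consist of $C$, $\vec u$ and the small classes. Let the $Z_j$ be the large classes minus $A$, ordered arbitrarily, and choose the $Z_j'$ as above. For finite ordered sets $W_j$, disjoint from each other and from $A$, let $D[\vec W]$ consist of those facts over $A\cup\bigcup_jW_j$ whose pattern is true in $D$ over $A\cup\bigcup_jZ_j'$.

The instance $D[\vec Z]$ has colouring $c$, and each of its types occurs in $D$. Indeed, given an $m$-tuple, keep its entries in $A$, move its entries in $Z_j$ into $Z_j'$ preserving their order, and move all others outside $\mathit{adom}(D)\cup A$. By Step 1, $D[\vec Z]\models\varphi$.

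Now choose the sizes of the $W_j$ so that $D[\vec W]$ has the class sizes of $c'$. All the $Z_j$ and $W_j$ have at least $2^k$ elements, so Duplicator wins the $k$-round game on each pair of linear orders $Z_j,W_j$. Combining these strategies with the identity on $A$, and matching the remaining elements with each other, gives $D[\vec W]\models\varphi$.

The tuple $\vec u$ still has type $\tau$, and a permutation fixing $C$ carries the colouring of $D[\vec W]$ to $c'$. So $\tau\in T(c')$. The reverse inclusion is symmetric.

*Step 3: the syntax.*

Step 2 divides the colourings into finitely many groups, each defined by a Boolean combination of universal sentences. Within each group, Step 1 expresses $\varphi$ by a universal sentence. Thus $\varphi$ is equivalent to a Boolean combination of universal sentences.

Finally, let $\psi$ be any such combination. The statement "all $D_i$ satisfy $\psi$, and $F(\vec D)$ does not" is again such a combination, over $n$ copies of the schema. So it can be written effectively in the form $\exists x_1\dots x_p\forall\vec y\,\theta$, with $\theta$ quantifier-free.

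If a profile satisfies this sentence, so does its restriction to the $p$ witnesses and the constants. This is because the restriction is isomorphic to the substructure induced on these elements together with all elements outside the active domains. Up to isomorphism there are finitely many such profiles, and we can check them all. ∎

## 7 Vetoers and Nominators on Relations of Higher Arity

We reduce from Post's correspondence problem [21]. An input consists of two morphisms $g,h:\Gamma^+\to\{0,1\}^+$, where $\Gamma$ is a finite alphabet disjoint from $\{0,1\}$. A *solution* is a word $s$ with $g(s)=h(s)$. The inputs without a solution are not recursively enumerable.

A *digraph* is an instance of a single binary symbol. Given families $\mathcal A$ and $\mathcal B$ of digraphs, a constant-free sentence is *separating* if it is true throughout $\mathcal A$ and false throughout $\mathcal B$.

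**Proposition 9.** *With each input $(g,h)$ one can associate families $\mathcal A$ and $\mathcal B$ such that:*

*(i) it is decidable, given $g$, $h$ and $\psi$, whether $\psi$ is separating;*

*(ii) if there is no solution, some upward closed sentence is separating;*

*(iii) if there is a solution, some member of $\mathcal B$ is the union of two members of $\mathcal A$, and some member of $\mathcal A$ is the intersection of two members of $\mathcal B$.*

The members of $\mathcal A$ will carry evidence about $g$ only, and those of $\mathcal B$ about $h$ only, which keeps (i) decidable. Every instance between a member of $\mathcal A$ and a member of $\mathcal B$ will reveal one of the two pieces of evidence in full. The use of an order with a successor relation follows the counterexamples of Tait [23] and of Ajtai and Gurevich [2]. The cells below are reminiscent of Kuperberg's ambiguous letters [16] and of the twin vertices of Cai, Fürer and Immerman [7].

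*Proof.* We first work over an auxiliary schema $\sigma$. It has unary symbols $\mathit{First}$, $\mathit{Last}$ and $L_\gamma$ for $\gamma\in\Gamma\cup\{0,1\}$, binary symbols $S$ and $\preceq$, and 5-ary symbols $R$ and $T$.

**Certificates.** For a word $w=s\,g(s)$ with $s\in\Gamma^+$, let $a_w$ be the Boolean function on pairs of positions that links each position of $s$ to the positions of its image in $g(s)$. The *$g$-certificates* of $w$ are $a_w$ and $1-a_w$. Words of any other form have none. We define $h$-certificates in the same way. Thus some word has certificates of both kinds iff $(g,h)$ has a solution.

Being a $g$-certificate is a first-order property of a word with an added binary relation. It says that the $\Gamma$-positions form a nonempty prefix, and that the relation or its complement satisfies three conditions:

- it links only $\Gamma$-positions to binary positions, with exactly one link to each binary position;
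- links do not cross;
- the positions linked to a letter $\gamma$ spell $g(\gamma)$.

**Tables.** A *cell* of a word is a pair $(p,p')$, where the *row* $p$ and the *column* $p'$ are both pairs of positions. It has associated sets $R_{pp'}=\{z:R(p,p',z)\}$ and $T_{pp'}=\{z:T(p,p',z)\}$. We name four states of a cell:

| | value 0 | value 1 |
|---|---|---|
| low | two equal singletons | two different singletons |
| high | $R_{pp'}$ has two elements, $T_{pp'}$ has one | $R_{pp'}$ has one element, $T_{pp'}$ has two |

A *table* on $w$ consists of the usual word structure, with first and last position, letters, successor $S$ and reflexive order $\preceq$, together with one of these states for each cell. The sets of each cell are drawn from two elements private to that cell.

For a $g$-certificate $a$ of $w$, let $A(w,a)$ be the table in which each cell $(p,p')$ is low with value $a(p)$. For an $h$-certificate $b$, let $B(w,b)$ be the table in which each cell $(p,p')$ is high with value $b(p')$. The two private elements can be swapped in each cell independently, so these tables are unique up to isomorphism.

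**Encoding by digraphs.** Give the symbols $P\in\sigma$ distinct numbers $\ell_P\ge5$. For each fact $P(u_1,\dots,u_e)$ reserve private vertices $v_0,\dots,v_{\ell_P}$, drawn from a part of $\mathcal U$ not used by tables. The *gadget* of the fact consists of the directed cycle through these vertices, a loop at $v_0$, and the edges $v_i\to u_i$ for $1\le i\le e$.

Let $\mathrm{enc}(D)$ be the union of the gadgets of the facts of $D$. Gadgets share no edges, so $\mathrm{enc}$ commutes with unions and intersections. Let $\mathcal A$ and $\mathcal B$ consist of the encodings of all copies of the tables $A(w,a)$ and $B(w,b)$, respectively.

For any digraph $G$, let $\mathrm{dec}(G)$ contain $P(\vec u)$ whenever some distinct vertices $v_0,\dots,v_{\ell_P}$, different from the entries of $\vec u$, carry the edges of such a gadget. This map is first-order definable and preserves inclusion.

Moreover $\mathrm{dec}(\mathrm{enc}(D))=D$. Indeed, the original elements are sinks, so the only simple cycles other than loops are those of the gadgets. The length of such a cycle determines $P$, its loop determines $v_0$, and its outgoing edges determine $\vec u$.

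**Proof of (i).** Fix one of the two certificates $a_w$ and $1-a_w$, uniformly for all $w=s\,g(s)$. The encoding of the corresponding table is first-order interpretable in the word $s$:

- a position of $w$ is a pair $(i,j)$, with $i$ a position of $s$ and $0\le j\le|g(s_i)|$;
- a private element is a cell together with a bit;
- a gadget vertex is a fact together with a bounded index.

All these objects are tuples of positions of $s$ with tags from a finite set, and the edges between them are first-order definable. The same holds for $h$.

Hence the active-domain version of $\psi$ translates effectively into four first-order sentences about $s$, one for each morphism and choice of certificate. Whether such a sentence holds in all words of $\Gamma^+$, or in none, is decidable by translation to a finite automaton [17].

**Proof of (iii).** Let $w$ have a $g$-certificate $a$ and an $h$-certificate $b$. Write a cell as its pair of sets, with private elements $z,z'$. Taking unions componentwise,
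$$(\{z,z'\},\{z\})=(\{z\},\{z\})\cup(\{z'\},\{z\}),\qquad(\{z\},\{z,z'\})=(\{z\},\{z\})\cup(\{z\},\{z'\}).$$
So every high cell of a table is the union of a low cell of value 0 and a low cell of value 1. Therefore $B(w,b)$ is the union of a copy of $A(w,a)$ and a copy of $A(w,1-a)$.

Likewise, for $z''\in\{z,z'\}$,
$$(\{z\},\{z''\})=(\{z,z'\},\{z''\})\cap(\{z\},\{z,z'\}).$$
So every low cell is the intersection of a high cell of value 0 and a high cell of value 1. Therefore $A(w,a)$ is the intersection of a copy of $B(w,b)$ and a copy of $B(w,1-b)$. Applying $\mathrm{enc}$ gives (iii).

**Proof of (ii).** It suffices to find an upward closed $\sigma$-sentence $\chi$ that is true in all tables $A(w,a)$ and false in all tables $B(w,b)$. We then compose it with $\mathrm{dec}$.

In an arbitrary $\sigma$-instance, put $I(y)=\{x:x\preceq y\}$. A *chain* is a nonempty sequence $y_1,\dots,y_\ell$ of distinct elements such that $\mathit{First}(y_1)$ holds, $S(y_i,y_{i+1})$ holds for $i<\ell$, and $y_i\preceq y_j$ for $i\le j$. It is *exact* if $I(y_i)=\{y_1,\dots,y_i\}$ for all $i$. The instance is *overfull* if it has a chain that is not exact. Being overfull is preserved under adding facts.

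An exact chain is definable from its last element $y$, and the existence of an exact chain ending in $y$ is first-order. It says that $\preceq$ linearly orders $I(y)$ with greatest element $y$, that $I(x)\subseteq I(y)$ for all $x\in I(y)$, that the least element satisfies $\mathit{First}$, and that consecutive elements are $S$-related.

Being overfull is first-order too. A shortest inexact chain has one of two forms:

- a single element $y$ with $\mathit{First}(y)$ and $I(y)\supsetneq\{y\}$;
- an exact chain ending in $y$, followed by some $y'\notin I(y)$ with $S(y,y')$ and $I(y')\supsetneq I(y)\cup\{y'\}$.

Regard the elements of a chain as positions. The chain is *crowded* if some position has two letters, or some cell has $|R_{pp'}|+|T_{pp'}|\ge4$. It is *filled* if every position has a letter and both sets of every cell are nonempty. Both properties are preserved under adding facts.

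A chain that is filled and not crowded spells a word $w$, and each of its cells is in one of the four states. We call such a chain *accepted* in the following two cases.

1. Every row contains a low cell, and some $g$-certificate $a$ of $w$ is such that every low cell $(p,p')$ has value $a(p)$.
2. Some row consists of high cells, and no $h$-certificate $b$ of $w$ is such that every high cell $(p,p')$ has value $b(p')$.

For exact chains, acceptance is first-order. In case 1, the only candidate for $a$ has $a(p)=1$ iff row $p$ contains a low cell of value 1. In case 2, every column contains a high cell, so the only candidate for $b$ has $b(p')=1$ iff column $p'$ contains a high cell of value 1.

Let $\chi$ say that the instance is overfull, or that some exact chain ending in an element of $\mathit{Last}$ is crowded or accepted. In a table, all chains are exact and uncrowded, and only the whole word ends in $\mathit{Last}$. Thus $\chi$ holds in $A(w,a)$ by case 1, and fails in $B(w,b)$.

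It remains to show that $\chi$ is upward closed when there is no solution. Let $D\models\chi$ and $D\subseteq D'$. We may assume that $D'$ is not overfull. Then neither is $D$, and the chain witnessing $\chi$ in $D$ is exact in $D'$. We may also assume that this chain is not crowded in $D'$. So it is accepted in $D$, and spells the same word $w$ in both instances.

Every low cell of $D'$ is low in $D$, with the same value. Every high cell of $D$ is high in $D'$, with the same value.

If every row of $D'$ contains a low cell, the same is true of $D$. Then $D$ falls under case 1, and its certificate also works for $D'$.

Otherwise some row of $D'$ consists of high cells. Suppose that an $h$-certificate $b$ fits all high cells of $D'$. Then $b$ fits those of $D$, so $D$ is not accepted under case 2. It is therefore accepted under case 1, and $w$ also has a $g$-certificate. This gives a solution, a contradiction. So $D'$ is accepted under case 2. ∎

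*Proof of Theorem 3(c).* Let $P$ have arity at least two, and suppose that $\Lambda$ is an effective syntax for $F$. Represent a digraph $G$ by the instance $\hat G=\{P(u,v,\dots,v):(u,v)\in G\}$.

From $\psi\in\Lambda$, compute a constant-free digraph sentence $\psi^\circ$ which holds in $G$ iff $\psi$ holds in a copy of $\hat G$ avoiding the constants of $\psi$. To do so, translate the atoms and replace the constants by existentially quantified distinct elements outside the active domain. By genericity, the choice of copy does not matter.

Suppose first that $i$ is a nominator for $P$. As $f_P$ is not a projection, there is $\vec a$ with $a_i=0$ and $f_P(\vec a)=1$. Substituting $y$ where $a_j=1$ and $x$ elsewhere turns $f_P$ into $x\vee y$. Hence every $\psi^\circ$ with $\psi\in\Lambda$ is closed under unions.

Conversely, take any upward closed constant-free digraph sentence, and replace each edge atom on $(x,y)$ by $P(x,y,\dots,y)$. The result is lifted, because the outcome contains all $P$-facts of agent $i$. So the original sentence is equivalent to $\psi^\circ$ for some $\psi\in\Lambda$.

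By Proposition 9(ii) and (iii), $(g,h)$ has no solution iff $\psi^\circ$ is separating for some $\psi\in\Lambda$. By (i), this condition is recursively enumerable, a contradiction.

If $i$ is a vetoer, the dual argument shows that every $\psi^\circ$ is closed under intersections, and that the negation of every upward closed constant-free sentence is equivalent to some $\psi^\circ$. Then $(g,h)$ has no solution iff some $\neg\psi^\circ$ is separating, and we reach the same contradiction. ∎

## 8 Aggregation and Query Answering

Belardinelli and Grandi also ask when the answer to a query $Q$ on the outcome can be obtained from the individual answers, that is, when there is a function $F^*$ with
$$Q(F(\vec D))=F^*(Q(D_1),\dots,Q(D_n))\quad\text{for all }\vec D.\tag{3}$$
They show that union commutes with a positive existential fragment. For monotone rules without vetoers and nominators, only queries that carry the same information as a selection of facts qualify.

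**Theorem 10.** *Let $F$ be monotone and Arrovian, without vetoers or nominators, and let $Q$ be any function on instances. Some $F^*$ satisfies (3) iff there is a set $\Sigma$ of facts such that, for all $D$ and $D'$,*
$$Q(D)=Q(D')\iff D\cap\Sigma=D'\cap\Sigma.$$

*Proof.* If $\Sigma$ exists, the individual answers determine the sets $D_i\cap\Sigma$. By independence these determine $F(\vec D)\cap\Sigma$, and hence $Q(F(\vec D))$.

Conversely, assume (3). Let $\Sigma$ consist of the facts $\alpha$ such that $Q(E\cup\{\alpha\})\neq Q(E\setminus\{\alpha\})$ for some instance $E$. Changing one fact at a time shows that $D\cap\Sigma=D'\cap\Sigma$ implies $Q(D)=Q(D')$.

Now let $Q(D)=Q(D')$, and let $\alpha\in D\setminus D'$ be a $P$-fact. We show that $\alpha\notin\Sigma$. Choose a coalition $B$ and an agent $i\notin B$ such that $f_P$ rejects with support $B$ and accepts with support $B\cup\{i\}$. Given any $E$, let the agents in $B$ submit $E\cup\{\alpha\}$, and the others except $i$ submit $E\setminus\{\alpha\}$.

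Since $F$ is a near-unanimity term, the outcome is $E\cup\{\alpha\}$ if $i$ submits $D$, and $E\setminus\{\alpha\}$ if she submits $D'$. The individual answers are the same in both profiles, so these two outcomes have the same answer. ∎

**Corollary 11.** *Let $F$ be as in Theorem 10, with $f_P=f$ for all $P$. A first-order query $\varphi(\vec x)$ satisfies (3), with $F^*$ applying $f$ to each answer tuple, iff on each equality type of $\vec x$ over its constants it is equivalent to one of the following: true, false, an atom, or, provided that $f(\neg x_1,\dots,\neg x_n)=\neg f(\vec x)$ identically, a negated atom.*

*Proof.* Apply Theorem 10 to the two-valued query "$D\models\varphi(\vec u)$". Then $\Sigma$ has at most one element, so this query is constant or is a literal on a single fact. By genericity, that fact lies over $\vec u$ and the constants, and the literal depends only on the equality type of $\vec u$. Constant queries and atoms commute with $f$. A negated atom does so exactly under the stated condition. ∎

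## 9 Conclusions

We have shown that the power of single agents decides whether the constraints lifted by a monotone Arrovian rule can be described effectively. In particular, a quota rule with $1\le q_P\le n$ has an effective syntax iff $1<q_P<n$ for every symbol of arity at least two. When this holds for all symbols, inequality (2) describes the lifted constraints completely.

One family of non-monotone Arrovian rules is not covered by Theorem 3. In these rules, vetoers or nominators exist but only for unary symbols, and some symbol of higher arity is a parity symbol. We leave this case open, along with rules that have a dictator on only part of the schema. Distance-based rules and merging with incomplete information [4] also lie outside our framework. Finally, our proofs give no useful bound on the size of the normal form in Theorem 3(b), which would matter in applications.

## References

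[1] M. Ajtai and Y. Gurevich. Monotone versus positive. *J. ACM* 34, 1987.

[2] M. Ajtai and Y. Gurevich. Datalog vs first-order logic. *J. Comput. Syst. Sci.* 49, 1994.

[3] K. A. Baker and A. F. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Math. Z.* 143, 1975.

[4] F. Belardinelli and U. Grandi. Social choice methods for database aggregation. *TARK*, 2019. arXiv:1907.10492.

[5] H. Bisht and A. Kuber. Aggregating relational structures. arXiv:1904.12482, 2019.

[6] M. Bojańczyk, J. Fijalkow, B. Klin and J. Moerman. Orbit-finite-dimensional vector spaces and weighted register automata. arXiv:2104.02438.

[7] J.-Y. Cai, M. Fürer and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.

[8] F. Dietrich and C. List. Judgment aggregation by quota rules: majority voting generalized. *J. Theor. Politics* 19, 2007.

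[9] E. Dokow and R. Holzman. Aggregation of binary evaluations. *J. Econ. Theory* 145, 2010.

[10] U. Endriss and U. Grandi. Graph aggregation. *Artif. Intell.* 245, 2017.

[11] P. Galliani and L. Hella. Inclusion logic and fixed point logic. *CSL*, 2013. arXiv:1304.4267.

[12] R. Graham, B. Rothschild and J. Spencer. *Ramsey Theory*, 2nd ed. Wiley, 1990.

[13] U. Grandi and U. Endriss. Lifting integrity constraints in binary aggregation. *Artif. Intell.* 199–200, 2013.

[14] M. Hoelzel and R. Wilke. On the union closed fragment of existential second-order logic and logics with team semantics. *CSL*, 2020. arXiv:1910.06057.

[15] R. Hull and J. Su. Domain independence and the relational calculus. *Acta Informatica* 31, 1994.

[16] D. Kuperberg. Positive first-order logic on words. *LICS*, 2021.

[17] L. Libkin. *Elements of Finite Model Theory*. Springer, 2004.

[18] K. Nehring and C. Puppe. The structure of strategy-proof social choice, Part I. *J. Econ. Theory* 135, 2007.

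[19] N. L. Polyakov. What aggregation rules can be classified as logical concepts? arXiv:2604.01260, 2026.

[20] E. L. Post. *The Two-Valued Iterative Systems of Mathematical Logic*. Princeton University Press, 1941.

[21] E. L. Post. A variant of a recursively unsolvable problem. *Bull. Amer. Math. Soc.* 52, 1946.

[22] M. Szegedy and Y. Xu. Impossibility theorems and the universal algebraic toolkit. arXiv:1506.01315, 2015.

[23] W. W. Tait. A counterexample to a conjecture of Scott and Suppes. *J. Symb. Logic* 24, 1959.
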